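\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\PE}{\mathit{PE}}
\newcommand{\PEM}{\mathit{PEM}}
\newcommand{\VW}{\mathit{VW}}
\newcommand{\VWM}{\mathit{VWM}}
\newcommand{\WM}{\mathit{WM}}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\NW}{\mathit{NW}}
\newcommand{\NWM}{\mathit{NWM}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}

\title{Counting the Outcomes of Strategy Elimination Procedures in Finite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite game with transference of decisionmaker indifference (TDI),
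iterated elimination of weakly dominated and payoff equivalent strategies has
one outcome up to a renaming of strategies. We extend this theorem to all
finite games: if at most $k$ strategies take part in violations of TDI, then
there are at most $(1+\sqrt2)^k$ outcomes up to renaming, whatever the size of
the game. The base $1+\sqrt2$ is optimal, already for two players. For very
weak dominance and $k\ge1$ the maximum is exactly $2^{k-1}$. The same results
hold for dominance by mixed strategies when $k$ counts suitably defined
critical strategies. The upper bounds come from one theorem on dominance
relations. Its case $k=0$ gives the order independence results of Marx and
Swinkels and of Apt for strict and nice weak dominance combined with payoff
equivalence.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Preliminaries}

All games in this paper are finite, and the notation is largely that of
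\cite{Apt04}. In a game $G=(S_1,\dots,S_n,p_1,\dots,p_n)$ the strategy sets
are non-empty and pairwise disjoint, and $|G|$ is the total number of
strategies. A \df{restriction} of $G$ keeps a non-empty subset of each $S_i$.
The restriction that omits only $s$ is written $G-s$. Payoffs extend to mixed
strategies by taking expectations. The word `strategy' on its own means a pure
strategy, which we also regard as a degenerate mixed one.

Let $s$ be a strategy and $m$ a mixed strategy of player $i$. They are
\df{compatible} if, for each joint strategy $s_{-i}$ of the opponents, the
equality $p_i(s,s_{-i})=p_i(m,s_{-i})$ forces $p_j(s,s_{-i})=p_j(m,s_{-i})$
for all players $j$. We write
\begin{itemize}
\item $s\ \VWM\ m$ (\df{very weak dominance}) if
  $p_i(s,s_{-i})\le p_i(m,s_{-i})$ for all $s_{-i}$,
\item $s\ \WM\ m$ (\df{weak dominance}) if moreover one of these inequalities
  is strict, and $s\ \SM\ m$ (\df{strict dominance}) if all of them are,
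\item $s\ \NWM\ m$ (\df{nice weak dominance}) if $s\ \WM\ m$ and $s,m$ are
  compatible,
\item $s\ \PEM\ m$ (\df{payoff equivalence}) if
  $p_j(s,s_{-i})=p_j(m,s_{-i})$ for all $j$ and $s_{-i}$.
\end{itemize}
Requiring $m$ to be pure gives the relations $\VW$, $W$, $S$, $\NW$ and $\PE$.
A game satisfies \df{transference of decisionmaker indifference} (TDI) if any
two strategies of the same player are compatible. We say that a strategy
\df{violates TDI} if it is incompatible with some strategy of the same player.

In general, a \df{dominance relation} $R$ specifies in each game which
strategies are dominated by which mixed strategies of the same player. We
write $G\Ra_R G'$ if $G'$ is a proper restriction of $G$ and every omitted
strategy is $R$-dominated in $G$ by a mixed strategy of $G'$. A strategy $s$
is \df{$R$-removable} in $G$ if $G\Ra_R G-s$. An \df{$R$-outcome} of $H$ is a
game $N$ such that $H\Ra_R^*N$ and no further step is possible, that is, $N$
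has no $R$-removable strategy.

Two games are \df{equivalent}, written $G\sim G'$, if there are bijections
between the strategy sets of each player that preserve all payoffs. We study
the number
\[
\#_R(H):=\mbox{the number of $\sim$-classes of $R$-outcomes of $H$}.
\]
Order independence up to renaming is the statement $\#_R(H)=1$.

Throughout we assume that dominance relations ignore the names of strategies,
in the following sense: if $G\sim G'$ and $s$ is $R$-removable in $G$, then
$G-s\sim G'-s'$ for some $s'$ that is $R$-removable in $G'$. This is the
$\sim$-bisimilarity of \cite{Apt04}, for single removals. It holds for the
relations listed above and for their unions.

\subsection{Background}

Strict dominance is order independent in finite games; see \cite{GKZ90} for
pure and \cite{OR94} for mixed dominating strategies. Weak dominance is not.
The results closest to ours are the following.
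\begin{itemize}
\item Marx and Swinkels \cite{MS97} proved that nice weak dominance is order
  independent up to payoff equivalence and renaming, and hence that so is weak
  dominance under TDI. They also treated mixed strategies, and showed that in
  every game the result of nice weak dominance is an upper bound on the result
  of any order of weak dominance. For related results see \cite{Gre83} and
  \cite{Ost05}.
\item Apt \cite{Apt04} derived such order independence results from Newman's
  Lemma \cite{New42}. His Combination Theorems apply to a union of two
  dominance relations that is hereditary, that is, inherited by restrictions.
\item Later, Apt \cite{Apt11} gave a single sufficient condition for exact
  order independence in finite games. Luo, Qian and Qu \cite{LQQ20} gave a
  condition that also applies to infinite games, and for finite games an
  `outcome' order independence theorem suited to nice weak dominance.
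\end{itemize}
For games in which the order does matter, much is known about the complexity
of deciding what can be eliminated; see \cite{GKZ93,CS05,Pau09}. We know of no
earlier bound on the number of outcomes in terms of the extent to which TDI
fails.

\subsection{Motivation}

One incompatible pair can destroy order independence. Consider the game
\begin{center}
\begin{tabular}{c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$L$}&\multicolumn{1}{c}{$C$}&\multicolumn{1}{c}{$R$}\\ \cline{2-4}
$T$&$0,2$&$1,0$&$0,1$\\ \cline{2-4}
$B$&$0,3$&$0,0$&$1,1$\\ \cline{2-4}
\end{tabular}
\end{center}
Column $L$ strictly dominates the other two. Removing only $C$ makes $T$ weakly
dominated, removing only $R$ makes $B$ weakly dominated, and after removing
both columns neither row can go. So there are three inequivalent outcomes.

In a large game one such choice may set off a long cascade of eliminations.
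Nevertheless the number of outcomes turns out to be bounded independently of
the size of the game and of the number of players. Put $\lambda:=1+\sqrt2$. We
prove the following about games $H$ in which at most $k$ strategies violate
TDI.
\begin{itemize}
\item Always $\#_{W\cup\PE}(H)\le\lambda^k$.
\item For each even $k\ge2$ some such two-player game has
  $\#_{W\cup\PE}(H)\ge\lambda^k/(3k)^{\log_2k}$. So the base $\lambda$ cannot
  be lowered.
\item For $k\ge1$ the largest possible value of $\#_{\VW}(H)$ is $2^{k-1}$.
\end{itemize}
The three statements also hold for $\WM\cup\PEM$ and $\VWM$, with $k$ bounding
the number of critical strategies of Definition~\ref{def:critical}.

For $k=0$ the first statement is the theorem of Marx and Swinkels, in the form
given in \cite{Apt04}. For positive $k$ one might expect the bound $2^k$, on
the ground that an outcome should be determined by which of the $k$ strategies
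survive. The second statement refutes this. The other strategies can record
the order in which the violating ones were removed.

The upper bounds are instances of a general theorem in which the dominance
relation need not be hereditary. It only has to be contained in a well-behaved
hereditary relation, and we pay for each strategy at which the two differ or
at which a tie is not a payoff equivalence. Since confluence fails, Newman's
Lemma is not available. We replace it by a branching argument, analysed with a
weighted measure as is customary for exponential-time algorithms \cite{FGK09}.

\subsection{Organization of the paper}

Section~\ref{sec:env} introduces envelopes and critical strategies.
Section~\ref{sec:count} proves the general theorem, and
Section~\ref{sec:upper} applies it. Section~\ref{sec:games} constructs a
family of two-player games, from which Section~\ref{sec:lower} obtains the
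lower bounds. The last section tabulates the results.

\section{Dominance Relations and Their Envelopes}
\label{sec:env}

For mixed strategies $m,m'$ and a strategy $t$ of the same player let
$m[t/m']:=m+m(t)(m'-t)$. This is the mixed strategy that plays $m'$ whenever
$m$ would play $t$.

\begin{definition}
An \df{envelope} of a dominance relation $R$ is a dominance relation
$V\supseteq R$ such that in every game
\begin{enumerate}
\item[(V1)] $s\ V\ s$ for every strategy $s$,
\item[(V2)] if $s\ V\ m$, then the same holds in every restriction that
  contains $s$ and the support of $m$,
\item[(V3)] if $s\ V\ (1-\alpha)s+\alpha m$ with $\alpha\in(0,1]$, then
  $s\ V\ m$,
\item[(V4)] if $s\ V\ m$ and $t\ V\ m'$, for $s,t$ of the same player, then
  $s\ V\ m[t/m']$.
\end{enumerate}
\end{definition}

Condition (V2) is the hereditarity of \cite{GKZ90}, and (V3) and (V4) form the
regularity of \cite{Apt04}. None of them is imposed on $R$.

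The relations $\VWM$, $\PEM$, $\SM\cup\PEM$ and $\NWM\cup\PEM$ satisfy
(V1)--(V4). Indeed, each of them says that the array of differences
$p_j(m,s_{-i})-p_j(s,s_{-i})$, indexed by $j$ and $s_{-i}$, lies in a certain
convex cone containing $0$. This gives (V1), (V3) and (V4), and (V2) is
immediate in each case. If a relation admits only pure dominating strategies,
then (V1)--(V4) just say that it is a hereditary preorder. So $\VW$, $\PE$,
$S\cup\PE$ and $\NW\cup\PE$ satisfy them too.

Fix $R$ and an envelope $V$. In this section and the next, \df{removable} means
$V$-removable, and $G\to G-s$ denotes the removal of one removable strategy.
By (V2) the strategies omitted in a $\Ra_V$ step can be removed one by one. So
$G\Ra_R^*G'$ implies $G\to^*G'$.

Two strategies $s,t$ are \df{tied} in $G$ if $s\ V\ t$ and $t\ V\ s$ in $G$.
By (V1) and (V4) this is an equivalence relation, and by (V2) ties persist in
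restrictions. Two distinct tied strategies are both removable. The next lemma,
proved by the substitution argument of \cite{Apt04}, shows that two removals
can fail to commute only in a tie class of size two.

\begin{lemma}[Diamond]\label{lem:diamond}
Let $s\ne t$ be removable in $G$. Suppose that they are not tied, or that both
are tied with a third strategy. Then $s$ is removable in $G-t$ and $t$ is
removable in $G-s$.
\end{lemma}

\begin{proof}
By symmetry we only consider $s$. If $s$ is tied with a third strategy, apply
(V2). Otherwise $s$ and $t$ are not tied. Take $m$ with $s\ V\ m$ and
$m(s)=0$. If $t$ is not in the support of $m$, for instance because it belongs
to another player, apply (V2) again.

In the remaining case take $m'$ with $t\ V\ m'$ and $m'(t)=0$, and put
$m'':=m[t/m']$. Then $s\ V\ m''$ by (V4), $m''(t)=0$ and $m''(s)=m(t)m'(s)$.
The last number is less than $1$, since otherwise $m=t$ and $m'=s$, so that
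$s$ and $t$ would be tied. By (V3), $s$ is $V$-dominated by a mixed strategy
whose support avoids $s$ and $t$. Now (V2) applies.
\end{proof}

\begin{definition}\label{def:critical}
Given an initial game $H$, call $G$ \df{reachable} if $H\to^*G$. A strategy
$s$ of $H$ is \df{critical} for $(R,V)$ if in some reachable game
\begin{enumerate}
\item[(C1)] $s$ is $V$-removable but not $R$-removable, or
\item[(C2)] $s$ is tied with a strategy that is not payoff equivalent to it in
  that game.
\end{enumerate}
\end{definition}

\section{Counting the Outcomes}
\label{sec:count}

Fix a game $H$ and a set $K$ of its strategies that contains all the critical
ones. The letter $\nu$ ranges over the $\sim$-classes of $R$-outcomes of $H$.
Since names are ignored, no game in such a class has an $R$-removable strategy.

We say that $G$ \df{leads to} $\nu$ if $G\to^*N$ for some $N\in\nu$. Equivalent
games lead to the same classes, and $H$ leads to every $\nu$. A removable
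strategy $s$ of $G$ is \df{safe} for $\nu$ if $G-s$ leads to $\nu$, and
\df{unsafe} otherwise. Both words are used for removable strategies only.

\begin{lemma}[Safety]\label{lem:safe}
Let $G$ be a reachable game that leads to $\nu$.
\begin{enumerate}
\item[(i)] Every removable strategy outside $K$ is safe.
\item[(ii)] No unsafe strategy is tied with a strategy outside $K$.
\item[(iii)] If $z$ is unsafe and the pair $z,t$ satisfies the assumptions of
  the Diamond Lemma~\ref{lem:diamond}, then $z$ is unsafe in $G-t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x\notin K$ be removable. We use induction on the length of a sequence
$G\to^*N$ with $N\in\nu$. As (C1) fails, $x$ is $R$-removable, so the sequence
is not empty. Let its first step remove $t$. If $t=x$ we are done. If $t$ is
tied with $x$, then they are payoff equivalent because (C2) fails. So
$G-x\sim G-t$, and $G-x$ leads to $\nu$. Otherwise the Diamond Lemma shows that
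$x$ is removable in $G-t$ and that $G-x\to G-x-t$. The last game leads to $\nu$
by the induction hypothesis applied to $G-t$. Hence so does $G-x$.

(ii) Suppose that an unsafe $z$ is tied with $x\notin K$. By (i), $x\ne z$. So
$x$ is removable, and therefore safe. As (C2) fails for $x$, we have
$G-z\sim G-x$. Thus $z$ is safe, a contradiction.

(iii) By the Diamond Lemma $z$ is removable in $G-t$ and $G-z\to G-z-t$. Since
$G-z$ does not lead to $\nu$, neither does $G-z-t$.
\end{proof}

So an unsafe strategy can cease to be unsafe only when the one other member of
its tie class is removed. We shall identify $\nu$ by asking which strategies
are safe and remembering the negative answers for as long as they stay valid.

A \df{state} is a pair $(G,Z)$, where $G$ is reachable and $Z\subseteq K$ is a
set of removable strategies of $G$. Put
\[
\Out(G,Z):=\{\nu\mid \mbox{$G$ leads to $\nu$ and all members of $Z$ are unsafe
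for $\nu$ in $G$}\}.
\]
Then $\#_R(H)=|\Out(H,\emptyset)|$. A member of $Z$ is \df{lone} if it is tied
in $G$ with no other member of $Z$. The \df{type} of the state is $(a,\ell)$,
where $a$ is the number of strategies of $G$ in $K\setminus Z$ and $\ell$ is
the number of lone members of $Z$. We write $(a,\le\!\ell)$ for a type
$(a,\ell')$ with $\ell'\le\ell$.

\begin{lemma}[Branching]\label{lem:branch}
For each state $(G,Z)$ of type $(a,\ell)$ one of the following holds.
\begin{enumerate}
\item[(A)] $\Out(G,Z)$ contains no class other than that of $G$.
\item[(B)] For some $x$, $\Out(G,Z)\subseteq\Out(G-x,Z)$, where the state on
  the right has type $(a,\le\!\ell)$.
\item[(C)] For some $t\in K\setminus Z$,
  \[\Out(G,Z)\subseteq\Out(G-t,Z)\cup\Out(G,Z\cup\{t\}),\]
  where the states on the right have types $(a-1,\le\!\ell)$ and
  $(a-1,\le\!\ell+1)$.
\item[(D)] For some $t\in K\setminus Z$ tied with some $z\in Z$,
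  \[\Out(G,Z)\subseteq\Out(G-t,Z\setminus\{z\})\cup\Out(G,Z\cup\{t\}),\]
  where the states on the right have types $(a,\le\!\ell-1)$ and
  $(a-1,\ell-1)$.
\end{enumerate}
Each state on the right has a smaller value of $2|G|-|Z|$.
\end{lemma}

\begin{proof}
If a member of $Z$ is tied with a strategy outside $K$, then $\Out(G,Z)$ is
empty by the Safety Lemma~\ref{lem:safe}(ii). If all removable strategies lie
in $Z$, then for $\nu\in\Out(G,Z)$ no first step is safe, so $G\in\nu$. In both
situations (A) holds. Assume that neither occurs and pick a removable strategy
outside $Z$. Note that, since ties persist, removing a strategy outside $Z$
creates no new lone members.

\emph{Case 1.} The strategy, call it $x$, is outside $K$.

It is tied with no member of $Z$. So $(G-x,Z)$ is a state by the Diamond
Lemma, and (B) follows from the Safety Lemma (i) and (iii).

\emph{Case 2.} The strategy, call it $t$, is in $K$ and is tied with no lone
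member of $Z$.

Each $z\in Z$ tied with $t$ is also tied with another member of $Z$. So the
Diamond Lemma applies to $z,t$ for all $z\in Z$, and $(G-t,Z)$ is a state. Let
$\nu\in\Out(G,Z)$. If $t$ is safe for $\nu$, then $\nu\in\Out(G-t,Z)$ by the
Safety Lemma (iii). Otherwise $\nu\in\Out(G,Z\cup\{t\})$. This is (C).

\emph{Case 3.} The strategy $t$ is in $K$ and is tied with a lone $z\in Z$.

Then $t$ is tied with no member of $Z\setminus\{z\}$. The argument of Case~2,
applied to these members, gives the inclusion in (D). In
$(G-t,Z\setminus\{z\})$ the strategy $z$ replaces $t$ in the count $a$. One
lone member is lost and none is created, because $z$ was lone. In
$(G,Z\cup\{t\})$ neither $z$ nor $t$ is lone, and the other members are
unaffected. This gives the stated types.

The last assertion is clear from the form of the new states.
\end{proof}

The \df{Pell numbers} are given by $P_j:=0$ for $j\le0$, $P_1:=1$ and
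$P_j:=2P_{j-1}+P_{j-2}$ for $j\ge2$. They begin $1,2,5,12,29$. Since
$\lambda^2=2\lambda+1$, induction gives $P_{k+1}\le\lambda^k$. We can now prove
the main result.

\begin{theorem}[Counting]\label{thm:count}
Let $R$ be a dominance relation with an envelope $V$, and let $H$ be a finite
game with at most $k$ critical strategies for $(R,V)$.
\begin{enumerate}
\item[(i)] $\#_R(H)\le P_{k+1}\le(1+\sqrt2)^k$.
\item[(ii)] If $R=V$ and $k\ge1$, then $\#_R(H)\le2^{k-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $K$ with $|K|\le k$. The state $(H,\emptyset)$ has type $(|K|,0)$.

(i) For integers $a\ge-1$ and $\ell\ge0$ put
\[
\Phi(a,\ell):=\sum_{i=0}^{\ell}\binom{\ell}{i}P_{a+1-i}.
\]
This function is non-decreasing in both arguments and is at least $1$ when
$a\ge0$. Pascal's rule gives
\begin{equation}\label{eq:D}
\Phi(a,\ell-1)+\Phi(a-1,\ell-1)=\Phi(a,\ell)\qquad(a\ge0,\ \ell\ge1).
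\end{equation}
Further, $2P_{j-1}+P_{j-2}\le P_j$ for every integer $j$. So for $a\ge1$, using
(\ref{eq:D}),
\begin{equation}\label{eq:C}
\Phi(a-1,\ell)+\Phi(a-1,\ell+1)=2\Phi(a-1,\ell)+\Phi(a-2,\ell)\le\Phi(a,\ell).
\end{equation}
We claim that $|\Out(G,Z)|\le\Phi(a,\ell)$ for each state of type $(a,\ell)$.
Use induction on $2|G|-|Z|$ and the Branching Lemma~\ref{lem:branch}. Cases (A)
and (B) are immediate, case (C) follows from (\ref{eq:C}), and case (D) from
(\ref{eq:D}). Hence $\#_R(H)\le\Phi(k,0)=P_{k+1}$.

(ii) Now no game in a class $\nu$ has a removable strategy. We first show that
$\Out(G,Z)$ is empty in two situations. In each, suppose that
$\nu\in\Out(G,Z)$ and follow a sequence $G\to^*N$ with $N\in\nu$. Every step of
it removes a safe strategy.

Suppose that $Z$ contains distinct tied strategies $z,z'$. The first removed
strategy $t$ differs from both, and is tied with both or with neither. By the
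Safety Lemma (iii) they are unsafe in $G-t$, and they are still tied. Repeating
the argument we find that they are removable in $N$, a contradiction.

Suppose that $a=0$ and $Z\ne\emptyset$. The first removed strategy is outside
$Z$, hence outside $K$. By the Safety Lemma (ii) and (iii) all members of $Z$
stay unsafe. Repeating the argument gives the same contradiction.

We now prove $|\Out(G,Z)|\le\max(1,2^{a-1})$ by the same induction as before.
Cases (A) and (B) are immediate. In case (D) the second set is empty and the
first state has the same $a$. In case (C) with $a\ge2$ each of the two sets has
at most $2^{a-2}$ elements. In case (C) with $a=1$ the first set has at most
one element and the second is empty. Applying the bound to $(H,\emptyset)$
ends the proof.
\end{proof}

\section{Weak Dominance: Upper Bounds}
\label{sec:upper}

We begin by checking that the known results are the case $k=0$. If $R$ itself
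satisfies (V1)--(V4) and tied strategies are always payoff equivalent, then no
strategy is critical for $(R,R)$, so $\#_R(H)=1$ for all $H$. This covers
\[
\PE,\quad S\cup\PE,\quad \NW\cup\PE,\quad \PEM,\quad \SM\cup\PEM,\quad
\NWM\cup\PEM,
\]
the six relations shown in \cite{Apt04} to be order independent up to renaming
in all games. It also covers every hereditary union $R_0\cup\PE$ in which $R_0$
is a strict partial order on strategies with $R_0\circ\PE\subseteq R_0$ and
$\PE\circ R_0\subseteq R_0$. Indeed, such a union is a preorder, and a tie
involving $R_0$ would contradict irreflexivity. This is the Combination
Theorem~10.1 of \cite{Apt04} with $\PE$ as the second relation.

From now on we use the envelope $\VW$ for the relations $W\cup\PE$ and $\VW$,
and the envelope $\VWM$ for $\WM\cup\PEM$ and $\VWM$.

\begin{corollary}[Weak Elimination]\label{cor:pure}
If at most $k$ strategies of a finite game $H$ violate TDI, then
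$\#_{W\cup\PE}(H)\le P_{k+1}$. If $k\ge1$, then also $\#_{\VW}(H)\le2^{k-1}$.
\end{corollary}

\begin{proof}
Suppose that $s$ does not violate TDI and that $s\ \VW\ t$ in a restriction of
$H$. Either $s\ W\ t$ there, or $s$ and $t$ give their owner the same payoffs
and so, being compatible, are payoff equivalent. Hence $s$ is not critical for
either relation, and the Counting Theorem~\ref{thm:count} applies.
\end{proof}

For mixed strategies the Counting Theorem reads as follows.

\begin{corollary}[Weak Mixed Elimination]\label{cor:mixed}
Let $H$ be a finite game. Suppose that there are at most $k$ strategies $s$
such that, in some game $G$ with $H\Ra_{\VWM}^*G$,
\begin{itemize}
\item $s$ is very weakly dominated by a mixture of other strategies, but is
  neither weakly dominated by nor payoff equivalent to any such mixture, or
\item some strategy gives the owner of $s$ the same payoffs as $s$ without
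  being payoff equivalent to $s$.
\end{itemize}
Then $\#_{\WM\cup\PEM}(H)\le P_{k+1}$. If $k\ge1$, then also
$\#_{\VWM}(H)\le2^{k-1}$. \qed
\end{corollary}

The condition TDI$^*$ of \cite{MS97}, as formulated in \cite{Apt04}, requires
$\VWM\subseteq\WM\cup\PEM$ in all restrictions. It allows us to take $k=0$,
which gives the Weak Mixed Elimination Theorem of \cite{Apt04}.

The bounds also apply when payoff equivalent strategies are removed only at
the end. If $G\Ra_{\PEM}G-t$, then the payoffs at joint strategies containing
$t$ are fixed averages of payoffs in $G-t$. So every weak dominance that holds
in $G-t$ holds in $G$. Consequently, exhaustive removal of payoff equivalent
strategies turns a $W$-outcome into a $(W\cup\PE)$-outcome, and likewise for
mixed strategies. Under the assumptions of the respective corollary, the
$W$-outcomes and the $\WM$-outcomes therefore fall into at most $P_{k+1}$
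classes after this final reduction.

\section{A Family of Two-Player Games}
\label{sec:games}

For the lower bounds we need games that remember how a tie was broken, even
after both tied strategies are gone.

Fix $k\ge2$ and $q$ \df{matches}, numbered $1,\dots,q$. A match $g$ consists of
two disjoint non-empty sets $A_g,B_g\subseteq[1..k]$, its \df{sides}, and a
family $\DD_g$ of non-empty subsets of $[1..k]$. Put $U_g:=A_g\cup B_g$.

The game $H_0$ has \df{main rows} $1,\dots,k$ and further rows
$x_1,\dots,x_q$. Its columns are $e$, two columns $f_g,f'_g$ for each match
$g$, and a column $c_D$ for each non-empty $D\subseteq[1..k]$. The payoffs are
listed below, with that of the row player first.
\[
\begin{array}{c|l|l}
\mbox{column}&\mbox{main row }s&\mbox{row }x_j\\ \hline
e&(1,\,s+2)&(0,0)\\ \hline
f_g&
\begin{array}{@{}ll}(q+2,-1)&\mbox{if }s\in A_g\\
(q+2,\,1)&\mbox{if }s\in B_g\\ (1,0)&\mbox{otherwise}\end{array}&
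\begin{array}{@{}ll}(j+1,\,1)&\mbox{if }j=g\\ (0,0)&\mbox{otherwise}\end{array}
\\ \hline
f'_g&(1,0)&
\begin{array}{@{}ll}(j+1,\,1)&\mbox{if }j=g\\ (0,0)&\mbox{otherwise}\end{array}
\\ \hline
c_D&
\begin{array}{@{}ll}(1,-2)&\mbox{if }s\in D\\ (1,2)&\mbox{otherwise}\end{array}&
\begin{array}{@{}ll}(-1,2)&\mbox{if }D\in\DD_j\\ (0,0)&\mbox{otherwise}\end{array}
\end{array}
\]

Only main rows violate TDI. Indeed, within each row the second payoff
determines the first, so all columns are compatible. The first payoff lies in
$\{1,q+2\}$ in the main rows and never does in the rows $x_j$. Across the rows
$x_j$ it determines the second payoff. So each $x_j$ is compatible with every
row.

In a restriction of $H_0$ we call a match $g$ \df{intact} if $x_g,f_g,f'_g$ are
all present, \df{marked} if of these exactly $x_g$ and $f'_g$ are present, and
\df{erased} if none is. A subset of $[1..k]$ is \df{occupied} if it contains a
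main row that is present.

\begin{lemma}[Moves]\label{lem:moves}
Let $G$ be a restriction of $H_0$ that contains $e$, all columns $c_D$ and some
main row.
\begin{enumerate}
\item[(i)] Two main rows very weakly dominate each other if every $U_g$ with
  $f_g$ in $G$ contains both or neither of them.
\end{enumerate}
Moreover, by $\Ra_{\VW}$ steps that remove nothing else, an intact match $g$
can be
\begin{enumerate}
\item[(ii)] marked, if $B_g$ is not occupied,
\item[(iii)] erased, if $B_g$ is occupied and $A_g$ is not,
\item[(iv)] erased, if some $D\in\DD_g$ is not occupied.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two rows have the same first payoff in every column of $G$.

(ii) Only in the rows of $B_g$ is $f_g$ better than $f'_g$. So $f_g$ can be
removed.

(iii) Only in the rows of $A_g$ is $f'_g$ better than $f_g$, so we can remove
$f'_g$. Then a row of $B_g$ strictly dominates $x_g$, as $q+2>g+1$ in $f_g$ and
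$x_g$ earns at most $0$ elsewhere. Once $x_g$ is removed, $e$ very weakly
dominates $f_g$.

(iv) The column $c_D$ very weakly dominates $f_g$ and $f'_g$. Once they are
removed, any main row strictly dominates $x_g$.
\end{proof}

Call a restriction \df{final} if it contains $e$ and some main row, every match
is intact, marked or erased in it, and
\begin{enumerate}
\item[(F1)] for each match $g$ that is not erased, all sets in $\DD_g$ are
  occupied,
\item[(F2)] the sets $U_g$ of the intact matches are pairwise disjoint, and
  each side of an intact match contains exactly one row that is present,
\item[(F3)] either all main rows that are present lie in these sets $U_g$, or
  only one main row is present.
\end{enumerate}
The \df{signature} of a final game consists of its set of main rows and its set
of erased matches. Equivalent final games have the same signature. Indeed, the
main row $s$ is present iff the column player has the payoff $s+2$ somewhere,
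and $g$ is not erased iff the row player has the payoff $g+1$ somewhere.

\begin{lemma}[Survival]\label{lem:survive}
In a final game none of the strategies $e,x_g,f_g,f'_g$ is $\VW$-removable. No
main row is $(\WM\cup\PEM)$-removable, and if there is only one main row, it is
not $\VWM$-removable.
\end{lemma}

\begin{proof}
The column $e$ is the unique best reply to a main row. Let $g$ be a match that
is not erased. Then $x_g$ is the unique best reply to $f'_g$. In row $x_g$ the
only other columns at least as good as $f_g$ and $f'_g$ are the $c_D$ with
$D\in\DD_g$. By (F1) each of these is worse than $f_g$ and $f'_g$ in some main
row. If both $f_g$ and $f'_g$ are present, then by (F2) each is better than the
other in some row. This proves the first claim.

A sole main row is the unique best reply to $e$. If there are several main
rows, each of them, say $s$, lies in $U_g$ for an intact $g$, together with
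exactly one other row $t$. These two are the only best replies to $f_g$. So $t$
is the only mixture of other rows that can very weakly dominate $s$. By (F2)
the rows $s$ and $t$ have the same first payoffs, so the dominance is not weak.
Their second payoffs differ in column $e$, so they are not payoff equivalent.
\end{proof}

The next lemma passes from very weak to weak dominance, and from pure to mixed
strategies. Comparing pure and mixed dominance by a strongly concave change of
payoffs is an idea that goes back to B\"orgers \cite{Bor93}.

\begin{lemma}[Transfer]\label{lem:transfer}
Suppose that $H_0\Ra_{\VW}^*G_i$ for final games $G_1,\dots,G_M$ with pairwise
different signatures. Then there is a two-player game $H$ such that
\begin{enumerate}
\item[(i)] at most $k$ strategies violate TDI, and at most $k$ are critical for
  each of $W\cup\PE$, $\WM\cup\PEM$, $\VW$ and $\VWM$,
\item[(ii)] $\#_R(H)\ge M$ for $R=W\cup\PE$ and $R=\WM\cup\PEM$,
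\item[(iii)] if each $G_i$ has only one main row, then $\#_R(H)\ge M$ also for
  $R=\VW$ and $R=\VWM$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the linear orders of the rows as $\pi_1,\pi_2,\dots$. For each $\pi_j$ add
to $H_0$ a column $y_j$. In it the first payoff is the position of the row in
$\pi_j$ and the second payoff is $-2-j$. The new columns create no indifference
for either player, so still only main rows violate TDI. Each $y_j$ is strictly
dominated by $e$.

Every $G_i$ can be reached from the enlarged game by $\Ra_{W\cup\PE}$ steps. To
see this, take a sequence of single $\VW$-removals from $H_0$ to $G_i$. Let
$\pi_j$ list the rows in their order of removal, with the surviving ones last.
Remove all new columns except $y_j$, follow the sequence, and finally remove
$y_j$. Each row removed on the way is weakly dominated, because the row that
dominates it comes later in $\pi_j$. Each column removed in the sequence is
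very weakly dominated by a compatible one, so it is weakly dominated by it or
payoff equivalent to it.

All payoffs are integers. Let $b$ be the total number of strategies, and obtain
$H$ by replacing every payoff $v$ by $\varphi(v):=-(b+1)^{-v}$. As $\varphi$ is
strictly increasing, this does not affect dominance by pure strategies,
compatibility, equivalence of restrictions, or the proof of the Survival
Lemma~\ref{lem:survive}.

In each restriction of $H$ a $\VWM$-removable strategy $s$ is $\VW$-removable.
Indeed, let $s\ \VWM\ m$ with $m(s)=0$, and pick $t$ with $m(t)\ge1/b$. Suppose
that against some strategy of the opponent $s$ earns $\varphi(v)$ and $t$ earns
less. Since all payoffs are negative, $m$ then earns at most
$\varphi(v-1)/b<\varphi(v)$, which is impossible. So $s\ \VW\ t$.

Together with the proof of Corollary~\ref{cor:pure} this shows that only main
rows can be critical, which gives (i). Together with the Survival Lemma it
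shows that, for the relations $R$ in (ii) and (iii), an $R$-reduction of $G_i$
can remove only columns $c_D$. Such removals keep the game final and do not
change its signature. So $H$ has final $R$-outcomes with $M$ different
signatures, and these are pairwise inequivalent.
\end{proof}

\section{Weak Dominance: Lower Bounds}
\label{sec:lower}

It remains to choose the matches. For very weak dominance a chain suffices.

\begin{theorem}[Optimality for Very Weak Dominance]\label{thm:vw}
For each $k\ge1$ there is a two-player game $H$, with at most $k$ strategies
that violate TDI and at most $k$ critical ones, such that
$\#_{\VW}(H)=\#_{\VWM}(H)=2^{k-1}$.
\end{theorem}

\begin{proof}
For $k=1$ give each player one strategy. For $k\ge2$ take the matches
$g\in[1..k-1]$ with $A_g:=[1..g]$, $B_g:=\{g+1\}$ and $\DD_g:=\emptyset$, and
process them in increasing order. When $g$ is reached, the intact matches are
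$g,\dots,k-1$, and the main rows present are $g+1,\dots,k$ and one row $s$ of
$A_g$. By the Moves Lemma~\ref{lem:moves}(i) we may remove either $g+1$ or $s$.
In the first case we then mark $g$, and in the second we erase it.

This yields $2^{k-1}$ final games, each with one main row, and their sets of
erased matches differ. Apply the Transfer Lemma~\ref{lem:transfer} and the
Counting Theorem~\ref{thm:count}(ii).
\end{proof}

For weak dominance a match has a third possible result, a draw, in which both
rows stay. We want to pair the winners of one round in the next, whichever
matches were drawn. The obstacle is that a draw removes nothing, so the game
cannot react to it. We get around this by fixing the \emph{number} of decided
matches in each round. Then every other choice of decided matches is refuted
by some removal that did take place.

\begin{lemma}[Tournament]\label{lem:tour}
Let $d_1,\dots,d_r$ be positive integers and let $d_{r+1}:=0$. Suppose that
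$k=2d_1$ and $2d_{j+1}\le d_j$ for all $j$. For a suitable choice of matches,
$H_0$ can be reduced by $\Ra_{\VW}$ steps to
\[
\prod_{j=1}^{r}\binom{d_j}{2d_{j+1}}4^{d_{j+1}}
\]
final games with pairwise different signatures.
\end{lemma}

\begin{proof}
We place the matches on a tree with levels $1,\dots,r$. A node $v$ of level $j$
carries $d_j$ matches, with pairwise disjoint sets $U_g$ and a common family
$\DD_g=\DD(v)$. Matches at different nodes count as different.

At the root the matches have sides $\{2i-1\}$ and $\{2i\}$, for
$i\in[1..d_1]$, and the family is empty. A node $v$ of level $j<r$ has a child
$v_X$ for each set $X$ of $2d_{j+1}$ of its matches. The sides of the matches
of $v_X$ are the sets $U_g$ with $g\in X$, paired in any fixed way, and
\[
\DD(v_X):=\DD(v)\cup\{A_g,B_g\mid\mbox{$g$ is a match of $v$ and }g\notin X\}.
\]

A \df{history} is a path $v_1,\dots,v_r$ from the root, where
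$v_{j+1}=(v_j)_{X_j}$, together with a winning side for each match in
$X_1,\dots,X_{r-1}$. The other matches on the path, including those of $v_r$,
are \df{drawn}. The number of histories is the product in the statement.

Fix a history. We show by induction on $j\in[1..r]$ that $H_0$ can be reduced
to a game that contains $e$ and all $c_D$ and has the following two properties.
\begin{enumerate}
\item[(a)] The intact matches are those at or below $v_j$ and the drawn
  matches of $v_1,\dots,v_{j-1}$. The marked matches are those
  $g\in X_1\cup\dots\cup X_{j-1}$ won by $A_g$. All others are erased.
\item[(b)] For each match of $v_j$ and each drawn match of
  $v_1,\dots,v_{j-1}$, either side contains exactly one row that is present.
\end{enumerate}
By construction, the sets $U_g$ of the matches in (b) partition $[1..k]$. Also,
for each match $g'$ below $v_j$ the set $U_{g'}$ is a union of sets $U_g$ of
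matches of $v_j$.

For $j=1$ take $H_0$. Let $j<r$ and consider the matches $g\in X_j$ in turn. By
(a) and the last two observations, the Moves Lemma (i) applies to the two rows
in $U_g$. Remove the one on the losing side. Then mark $g$ if $A_g$ wins and
erase $g$ if $B_g$ wins.

Next, let $g'$ be a match at or below a child $(v_j)_Y$ with $Y\ne X_j$. Since
$|Y|=|X_j|$, there is a match $g\in X_j\setminus Y$. Its losing side belongs to
$\DD_{g'}$ and is no longer occupied. So $g'$ can be erased by the Moves Lemma
(iv). After erasing all such matches we have (a) and (b) for $j+1$.

For $j=r$ the intact matches are exactly the drawn ones. So (b) gives (F2) and
(F3). A match $g$ that is not erased lies on the path, so $\DD_g$ consists of
sides of drawn matches. This gives (F1), and the game is final.

Finally, take two different histories and the first level at which they treat
some match $g$ of their common node differently. If $g$ is drawn in just one of
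them, then both sides of $g$ are occupied in one final game but not in the
other. If $g$ has different winners, then it is erased in just one of the two
final games. Either way the signatures differ.
\end{proof}

\begin{theorem}[Optimality of the Base]\label{thm:base}
For each even $k\ge2$ there is a two-player game $H$, with at most $k$
strategies that violate TDI and at most $k$ critical ones, such that
\[
\#_R(H)\ge\frac{(1+\sqrt2)^k}{(3k)^{\log_2k}}
\]
both for $R=W\cup\PE$ and for $R=\WM\cup\PEM$.
\end{theorem}

\begin{proof}
We have $1+2\lambda=\lambda^2$ and $0<2\lambda-1<\frac23\lambda^2$. So for
every $d\ge1$
\[
\sum_{0\le i\le d/2}\binom{d}{2i}(2\lambda)^{2i}
=\frac{(1+2\lambda)^d+(1-2\lambda)^d}{2}\ge\frac{\lambda^{2d}}{6}.
\]
The sum has at most $d$ terms. Hence some integer $i$ with $0\le2i\le d$
satisfies
\begin{equation}\label{eq:choice}
\binom{d}{2i}4^{i}\ge\frac{\lambda^{2d-2i}}{6d}.
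\end{equation}
Put $d_1:=k/2$. As long as $d_j\ge1$, let $d_{j+1}$ be such an $i$ for $d=d_j$.
We reach $d_{r+1}=0$ with $r\le1+\log_2d_1=\log_2k$. By (\ref{eq:choice}) and
$6d_j\le3k$, the product in the Tournament Lemma~\ref{lem:tour} is at least
\[
\prod_{j=1}^r\frac{\lambda^{2d_j-2d_{j+1}}}{3k}=\frac{\lambda^k}{(3k)^r}.
\]
The Transfer Lemma~\ref{lem:transfer} now provides $H$.
\end{proof}

In particular, in Theorem~\ref{thm:count}(i) and in
Corollaries~\ref{cor:pure} and~\ref{cor:mixed} the bound $P_{k+1}$ cannot be
replaced by $O(c^k)$ for any $c<1+\sqrt2$.

\section{Conclusions}

Order independence up to renaming is the first case of a bound that holds for
all finite games. The table gives the largest number of inequivalent outcomes
of a game with at most $k\ge1$ critical strategies. For the relations
$W\cup\PE$ and $\VW$ the entries are the same if $k$ bounds instead the number
of strategies that violate TDI.

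\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Dominance notion&Largest number of outcomes&Upper bound&Lower bound\\
\hline\hline
$W\cup\PE$, $\WM\cup\PEM$&$(1+\sqrt2)^{k-O(\log^2k)}$&
Theorem~\ref{thm:count}(i)&Theorem~\ref{thm:base}\\
$\VW$, $\VWM$&$2^{k-1}$&Theorem~\ref{thm:count}(ii)&Theorem~\ref{thm:vw}\\
\hline
\end{tabular}
\end{center}

For very weak dominance the answer is exact. For weak dominance we have
determined the exponential growth rate but not the exact maximum: the two
bounds differ by a factor $k^{O(\log k)}$. This factor arises from fixing the
number of decided matches in each round. We do not know whether it can be
avoided.

\begin{thebibliography}{99}

\bibitem{Apt04} K.~R. Apt, Uniform proofs of order independence for various
strategy elimination procedures, \emph{Contributions to Theoretical Economics}
4(1) (2004), Article 5. arXiv:cs/0403024.

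\bibitem{Apt11} K.~R. Apt, Direct proofs of order independence,
\emph{Economics Bulletin} 31 (2011). arXiv:1004.4727.

\bibitem{Bor93} T.~B\"orgers, Pure strategy dominance, \emph{Econometrica} 61
(1993), 423--430.

\bibitem{CS05} V.~Conitzer and T.~Sandholm, Complexity of (iterated)
dominance, in \emph{Proceedings of the 6th ACM Conference on Electronic
Commerce} (2005), 88--97.

\bibitem{FGK09} F.~V. Fomin, F.~Grandoni and D.~Kratsch, A measure \& conquer
approach for the analysis of exact algorithms, \emph{Journal of the ACM} 56(5)
(2009).

\bibitem{GKZ90} I.~Gilboa, E.~Kalai and E.~Zemel, On the order of eliminating
dominated strategies, \emph{Operations Research Letters} 9 (1990), 85--89.

\bibitem{GKZ93} I.~Gilboa, E.~Kalai and E.~Zemel, The complexity of eliminating
dominated strategies, \emph{Mathematics of Operations Research} 18 (1993),
553--565.

\bibitem{Gre83} R.~Gretlein, Dominance elimination procedures on finite
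alternative games, \emph{International Journal of Game Theory} 12 (1983),
107--113.

\bibitem{LQQ20} X.~Luo, X.~Qian and C.~Qu, Iterated elimination procedures,
\emph{Economic Theory} 70 (2020), 437--465.

\bibitem{MS97} L.~M. Marx and J.~M. Swinkels, Order independence for iterated
weak dominance, \emph{Games and Economic Behavior} 18 (1997), 219--245.
Corrigendum, 31 (2000), 324--329.

\bibitem{New42} M.~H.~A. Newman, On theories with a combinatorial definition
of ``equivalence'', \emph{Annals of Mathematics} 43 (1942), 223--243.

\bibitem{OR94} M.~J. Osborne and A.~Rubinstein, \emph{A Course in Game Theory},
MIT Press, 1994.

\bibitem{Ost05} L.~P. {\O}sterdal, Iterated weak dominance and subgame
dominance, \emph{Journal of Mathematical Economics} 41 (2005), 637--645.

\bibitem{Pau09} A.~Pauly, The complexity of iterated strategy elimination,
arXiv:0910.5107 (2009).

\end{thebibliography}

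\end{document}
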